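# When can pseudo values turn ultra high-dimensional survival regression into linear regression?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The pseudo value method of Sit, Xing, Xu and Gu replaces censored life-times by constructed responses and passes them to a sparse linear regression routine. We determine the general transformation models for which this strategy can work. The answer is given by one number $\varrho^2$: the largest variance of a prior on the linear predictor whose posterior mean is not moved by a censored observation.

Consider $n$ subjects and $p\ge n$ sub-Gaussian covariates, $s$ of them relevant, with smallest eigenvalue bounded below and a bounded linear predictor. Censoring is conditionally independent and leaves a fixed chance of complete follow-up, but may otherwise depend on the covariates in any way. With a known baseline, a fixed number of lasso regressions on pseudo values has squared error at most $\varrho^2+\epsilon$ once $n$ exceeds a multiple of $s\log p$. Conversely, if $n=o(s^2)$ and $p\ge s^3$, no statistical query algorithm making polynomially many queries has worst-case error asymptotically below $\varrho^2$.

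If $\varrho=0$ and the hazard is smooth with nonsingular information, pseudo values attain the linear regression rate $s\log p/n$. When the baseline is unknown, they still estimate the survival function to any fixed accuracy from $O(s\log p)$ subjects, and they keep the rate under an identifiability condition. Neither a concave likelihood nor a monotone covariate effect is required.

*Key words and phrases:* Covariate-dependent censoring, duality, general transformation models, lasso, pseudo values, statistical queries, variable selection.

## 1 Introduction

Life-time data are usually right-censored, and in genomic studies they come with far more covariates than subjects. A broad framework for such data is the class of general transformation models (Gu et al. 2005), in which the conditional survival function is a known function of a baseline and of one or more linear predictors. The class contains the Cox, proportional odds and probit models. It also contains heteroscedastic and crossing-hazards models (Hsieh 2001, Yang & Prentice 2005), whose log-likelihoods need not be concave.

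Ultra high-dimensional theory is available for a few members of the class. For the Cox model it rests on the concave log partial likelihood; see Fan et al. (2010), Bradic et al. (2011) and Huang et al. (2013). For linear transformation models, Song et al. (2014) studied screening under independent censoring, Tan (2016) studied slope estimation, and Klaassen et al. (2017) treated parametric transformations. Outside survival analysis, Kakade et al. (2011) and Juditsky & Nemirovski (2019) showed that a monotone mean function can replace concavity. These results all give sufficient conditions.

Sit et al. (2019) proposed a unified route, the pseudo value method. One constructs a guess for each subject's linear predictor and then applies a linear regression procedure to the guesses. They expected the idea to apply to many regression models. Their theory, however, assumes an accurate initial penalized estimator (their Condition (C2)), and for a general model this is the hard part. Two questions remain. For which models can linear regression on pseudo values succeed? Where it cannot, would another efficient method do better?

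The closest work on the second question concerns Gaussian covariates: Damian et al. (2024) for one index, Troiani et al. (2024) and Diakonikolas et al. (2025) for several, and Chen et al. (2026) for sparse coefficients. There the difficulty is governed by conditional moments of the predictor given the response, the first being the inverse regression curve of Li (1991). Verchand et al. (2026) obtained related lower bounds for missing data. The Gaussian theory does not say which models are tractable when the covariate and censoring laws are both unknown.

We answer the two questions together, measuring efficiency in the lower bound by statistical queries. Call a prior on the linear predictor and the censoring time *silent* if the posterior mean of the predictor does not depend on the observation. Let $\varrho^2$ be the largest variance of a silent prior. Under the covariate and censoring conditions of Section 2.3, we prove the following.

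1. With a known baseline, iterated pseudo values reach squared error $\varrho^2+\epsilon$ from $O(s\log p)$ subjects.
2. If $n=o(s^2)$ and $p\ge s^3$, no efficient statistical query algorithm improves on $\varrho^2$ in the worst case. Yet exhaustive search is consistent in smooth identifiable models when $s\log p=o(n)$.
3. For smooth models with nonsingular information and $\varrho=0$, pseudo values attain the rate $s\log p/n$. An unknown baseline can be handled in polynomial time, with the same rate under an identifiability condition.

In this sense the pseudo value strategy is complete. The reason is a duality: if suitable pseudo values do not exist, the separating functional is a silent prior, and a silent prior yields a hard regression problem. Duality was used to produce hard instances, in agnostic learning, by Diakonikolas et al. (2021).

Section 2 gives the algorithm and the main theorems. Section 3 evaluates $\varrho$ for several classes of models, and Section 4 discusses the limits of the results. All proofs are in the Supplementary Materials.

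## 2 Methodology and Algorithm

We observe $n$ independent copies of $(\tilde T,\Delta,Z)$, where $\tilde T=\min(T,C)$, $\Delta=I(T\le C)$ and $Z\in\mathbb R^p$. The coefficient $\beta$ is a $p\times d$ matrix, with $d$ fixed. The linear predictor $Y=\beta^\top Z$ takes values in a known compact convex set $\mathcal V\subset\{y:|y|\le B\}$, where $B\ge1$. The model is

$$
\Pr(T>t\mid Z)=S\{A(t),Y\},\tag{2.1}
$$

with $S$ known and $A$ the baseline cumulative hazard. In the notation of Sit et al. (2019), $A=-\log S_0$ and $S(u,y)=\Phi(e^{-u},y)$. Follow-up ends at time $\tau$, and each subject has $C=\tau$ with conditional probability at least $\kappa$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_2$ and $\|\cdot\|_{\psi_2}$ for the $L_2$ and sub-Gaussian norms of a random variable. Coefficient errors are measured by $\|b\|=(E|b^\top Z|^2)^{1/2}$.

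The generic algorithm has three stages.

**Stage 1:** Choose a residual function $U$ with values in $\mathbb R^d$. It depends on the model but not on the data, $n$ or $p$.

**Stage 2:** Given a current estimate $b$, a working baseline $\hat A$ and a fresh batch of $N$ subjects, form the pseudo values

$$
\hat Y_i=b^\top Z_i+\eta\,U\big[\{\hat A(\tilde T_i),\Delta_i\},\,b^\top Z_i\big].\tag{2.2}
$$

**Stage 3:** Replace $b$ by a lasso solution

$$
b^+\in\arg\min_{b'}\ \frac1{2N}\sum_i|\hat Y_i-b'^\top Z_i|^2+\omega\|b'\|_1 .
$$

One pass through Stages 2 and 3 is a *round*. Iterating on imputed responses is classical; see Buckley & James (1979). The procedure differs from that of Sit et al. (2019), who compute pseudo values once, from a penalized likelihood or rank criterion, and then apply a greedy algorithm. The essential new ingredient is the choice of $U$.

### 2.1 General Transformation Models with a Known Baseline

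Measure time on the scale $u=A(t)$ and stop observation at $u=1$. Let $X\in[0,1]\times\{0,1\}$ be the resulting observed time and failure indicator.

For $y\in\mathcal V$ and $v\in[0,1]$, let $P_{y,v}$ be the law of $X$ when the life-time has survival function $S(\cdot,y)$ and an independent censoring time has law $\kappa\delta_1+(1-\kappa)\delta_v$. Under any censoring that we allow, the law of $X$ given $Z$ is a mixture over $v$ of $P_{Y,v}$. A prior $\pi$ on $\mathcal V\times[0,1]$ determines a joint law of $(Y,X)$.

**Definition.** A prior $\pi$ is *silent* if $E_\pi(Y\mid X)$ is almost surely constant. The *hidden variance* of the model is

$$
\varrho^2=\max\{E_\pi|Y-E_\pi Y|^2:\ \pi\text{ is silent}\}.\tag{2.3}
$$

It depends only on $S$, $\mathcal V$ and $\kappa$.

**Lemma 1.** *Under Condition (C2) below, the maximum in (2.3) is attained. For every $\epsilon>0$ there are a function $U$ and a constant $L$ such that*

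$$
(y-a)^\top P_{y,v}U(\cdot,a)\ \ge\ |y-a|^2-\varrho^2-\epsilon\tag{2.4}
$$

*for all $y\in\mathcal V$, $v\in[0,1]$ and $a\in\mathbb R^d$. Moreover, $|U(x,a)+2a|\le L$, and $U\{(u,\Delta),a\}$ is $L$-Lipschitz in $u\in\mathbb R$ and does not depend on $(u,\Delta)$ when $u\ge1$.*

Thus the expected residual points towards the truth whenever the guess $a$ has squared error above $\varrho^2+\epsilon$. The function constructed in the proof is described by a finite table.

For fast convergence near the truth we use a weighted martingale residual. With $\lambda=-\partial_u\log S$ and $w(u,a)=(1-u)_+\nabla_a\lambda(u,a)$, put

$$
U_0\{(u,\Delta),a\}=\Delta\,w(u,a)-\int_0^u w(t,a)\lambda(t,a)\,dt ,
$$

where a negative $u$ is replaced by zero. The algorithm starts at $b=0$ and runs a fixed number of rounds with $U$. If $\varrho=0$ and the hazard is smooth, it continues with $U_0$ on geometrically growing batches.

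### 2.2 An Unknown Baseline

Let $R(t)=I(\tilde T\ge t)$, $\nu(t)=\Pr(\tilde T\le t,\Delta=1)$ and $\mu_b(t,u)=E\{R(t)\lambda(u,b^\top Z)\}$. For any $b$, define

$$
A_b(t)=\int_0^t\frac{d\nu(x)}{\mu_b\{x,A_b(x)\}},\qquad
g_b(t,z)=\frac{\lambda\{A_b(t),b^\top z\}}{\mu_b\{t,A_b(t)\}} .
$$

The model $(b,A_b)$ has hazard $g_b\,d\nu$, and $A_\beta=A$. Its distance from the truth is

$$
D(b)=\|g_b-g_\beta\|_*,\qquad \|g\|_*^2=E\int_0^\tau R(t)g(t,Z)^2\,d\nu(t).
$$

The sample versions $\hat A_b$ and $\hat g_b$ replace $\nu$ and $\mu_b$ by batch averages and use $\hat A_b(x-)$ in the integrand. We truncate $\hat\mu_b$ from below at a known positive lower bound for $\mu_b$. This recursion is of the type used by Chen et al. (2002).

Simply substituting $\hat A_b$ in (2.2) need not improve $b$, because the error of $\hat A_b$ is of the same order as that of $b$. We therefore search over that error. Given $b$ and a bound $r$ on $\|b-\beta\|$, one *cycle* consists of three steps, each using fresh subjects.

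**Step 1:** Compute $\hat A_b$. Form the candidate baselines $\hat A_b+r\chi(\hat A_b)$, where $\chi$ ranges over a fixed finite net of Lipschitz functions.

**Step 2:** For each candidate, run a fixed number of rounds from $b$, obtaining $b_\chi$. Use $U$ in the first cycle and $U_0$ afterwards.

**Step 3:** Compute each $\hat g_{b_\chi}$ on one batch. Split another batch into pairs, and keep the $b_\chi$ whose $\hat g_{b_\chi}$ minimizes the average of

$$
\psi(g)=\Delta_2R_1(\tilde T_2)\,g(\tilde T_2,Z_1)^2-2\Delta_1\,g(\tilde T_1,Z_1).
$$

This is a paired version of the least squares contrast for intensities (Reynaud-Bouret 2006).

### 2.3 Asymptotic Properties

We assume $p\ge n$ throughout and use the following conditions.

**(C1)** The baseline $A$ is continuous and strictly increasing, with $A(0)=0$ and $1\le A(\tau)\le\bar u$. Also $0\le C\le\tau$, $C\perp T\mid Z$, and $\Pr(C=\tau\mid Z)\ge\kappa>0$.

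**(C2)** Each $S(\cdot,y)$ is a continuous survival function with $S(0,y)=1$. The corresponding law, truncated at 1, is Lipschitz in $y\in\mathcal V$ in total variation.

**(C3)** The matrix $\beta$ has at most $s$ nonzero rows, and $\beta^\top Z\in\mathcal V$ almost surely. The matrix $\Sigma=EZZ^\top$ satisfies $\max_j\Sigma_{jj}\le K$ and $\lambda_{\min}(\Sigma)\ge1/K$. For all $h\in\mathbb R^p$, $\|h^\top Z\|_{\psi_2}\le K\|h^\top Z\|_2$.

**(C4)** The hazard $\lambda$ extends from $[0,\bar u]\times\mathcal V$ to a function on $[0,\infty)\times\mathbb R^d$ that is bounded above and away from zero and has bounded first and second derivatives. We fix such an extension. In addition, $\int_0^1\{e^\top\nabla_y\lambda(u,y)\}^2du>0$ for all $y\in\mathcal V$ and $e\ne0$.

**(C5)** There is $\iota>0$ such that $D(b)\ge\iota\min(\|b-\beta\|,1)$ for all $b$.

We call the model *identifiable* if distinct $y\in\mathcal V$ give distinct functions $S(\cdot,y)$ on $[0,1]$.

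**Remark 1.** The number 1 in (C1) is a choice of unit, since any known positive lower bound for $A(\tau)$ can be rescaled to 1. Condition (C2) holds for all the models named in the first paragraph of Section 1. Condition (C3) allows an intercept and does not bound the largest eigenvalue, so equicorrelated designs are included.

**Remark 2.** Condition (C4) holds for the Cox, proportional odds and Yang–Prentice models, but not for the probit model, whose hazard is singular at $u=0$. Condition (C5) says that a wrong coefficient cannot be compensated by the baseline. Section S4 verifies it for the Cox and proportional odds models with centred covariates.

Below, $c$ and $M$ denote positive constants. They may depend on the model, on the constants in the conditions and on $\epsilon$, but not on $n$, $p$ or $s$. Tuning parameters depend on the same quantities and on $n$, $p$ and $s$. Evaluating a model function counts as one operation.

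**Theorem 1.** *Assume (C1) to (C3), with $A$ known.*

*(a) For every $\epsilon>0$, if $n\ge Ms\log p$, then a number of rounds not depending on $n$, $p$ or $s$ gives, with probability at least $1-1/p$,*

$$
\|\hat\beta-\beta\|^2\le\varrho^2+\epsilon .
$$

*(b) If also $\varrho=0$ and (C4) holds, then for $n\ge Ms\log p$, $O(\log n)$ rounds give, with probability at least $1-1/p$,*

$$
\|\hat\beta-\beta\|^2\le M\,\frac{s\log p}{n}.\tag{2.5}
$$

For the converse we use the statistical query (SQ) model of Kearns (1998), with the oracle of Feldman et al. (2017). An SQ algorithm with sample size $n$ adaptively chooses functions $q(\tilde T,\Delta,Z)\in[0,1]$. For each, it receives an arbitrary number within

$$
\max\big[1/n,\ \{Eq\,(1-Eq)/n\}^{1/2}\big]
$$

of $Eq$. This models procedures that use the data through sample averages, such as gradient methods, EM and marginal screening. Computation between queries is unrestricted.

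**Theorem 2.** *Assume (C2), and let $n\to\infty$.*

*(a) Suppose $\varrho>0$, $n=o(s^2)$ and $p\ge s^3$. There are $K_0$ and $c>0$, depending only on $S$, $\mathcal V$ and $\kappa$, with the following property. For every SQ algorithm making at most $p^{cs/\sqrt n}$ queries, there are a law satisfying (C1) and (C3), with $K=K_0$ and $A(t)=t/\tau$, and valid answers under which, with probability tending to one:*

- *(i) a function $\hat y$ returned by the algorithm, linear or not, has $E|\hat y(Z)-Y|^2\ge\varrho^2-o(1)$;*
- *(ii) a returned set of at most $n$ covariates contains no relevant covariate other than the intercept;*
- *(iii) if the model is identifiable, a returned survival function has $E\sup_{t\le\tau}|\hat S(t\mid Z)-\Pr(T>t\mid Z)|\ge c$.*

*(b) Suppose $s\log p=o(n)$ and $A$ is known. For every $\epsilon>0$, an SQ algorithm making $dp^4$ queries has $\|\hat\beta-\beta\|^2\le\varrho^2+\epsilon$ for large $n$, uniformly under (C1) and (C3).*

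*(c) In the setting of (b), if the model is identifiable and (C4) holds, an estimator defined by nonconvex minimization has $\|\hat\beta-\beta\|\to0$ in probability.*

Consider therefore the range

$$
s\log p=o(n),\qquad n=o(s^2),\qquad p\ge s^3 .\tag{2.6}
$$

For $K\ge K_0$ and a known baseline with $A(\tau)=1$, the minimax squared error of efficient SQ algorithms converges to exactly $\varrho^2$, and pseudo values attain this limit. The range is nonempty whenever $\log p=n^\alpha$ with $0<\alpha<1/2$, the regime considered by Sit et al. (2019).

**Theorem 3.** *Assume (C1) to (C4) and $\varrho=0$, with $A$ unknown. If $n\ge Ms\log p$, the procedure of Section 2.2 runs in polynomial time and satisfies the following with probability at least $1-1/p$.*

*(a) For any fixed $\epsilon>0$, one cycle gives an estimate with $E\sup_{t\le\tau}|\hat S(t\mid Z)-\Pr(T>t\mid Z)|\le\epsilon$.*

*(b) Under (C5), $O(\log n)$ cycles give (2.5).*

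Combining Theorems 2(a) and 3(a) gives a dichotomy for the semiparametric model that does not need (C5).

**Corollary 1.** *Let the model be identifiable, let (C1) to (C4) and (2.6) hold with $K$ sufficiently large, and let $A$ be unknown. If $\varrho=0$, pseudo values estimate the conditional survival function to any fixed accuracy in polynomial time. If $\varrho>0$, there is an accuracy that no SQ algorithm making polynomially many queries can guarantee.*

**Remark 3.** Suppose that the nonzero rows of $\beta$ have norm at least $\beta_{\min}$. Select the rows of $\hat\beta$ with norm above $\beta_{\min}/2$. Each selection error contributes at least $\beta_{\min}^2/4$ to $|\hat\beta-\beta|^2$, so under (2.5) there are at most $Ms\log p/(n\beta_{\min}^2)$ errors. In the range (2.6), with $\beta_{\min}$ of order $s^{-1/2}$, this is $o(s)$. The laws in Theorem 2(a) have slopes of the same order, and there none of the relevant covariates is found.

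## 3 Examples

The hidden variance can often be evaluated from the shape of the model.

**Theorem 4.** *Assume (C2).*

*(a) Let $d=1$ and $S(1,y)>0$. Suppose $S(u,y)$ is monotone in $y$, in the same direction for all $u\le1$ and strictly for $u=1$. Then $\varrho=0$ for every $\kappa>0$.*

*(b) Let $\lambda$ be continuous on $[0,1]\times\mathcal V$. Suppose there are $u_1,\dots,u_d\in[0,1]$ such that $\lambda(u_j,y)$ depends only on $y_1,\dots,y_j$ and is strictly monotone in $y_j$. Then $\varrho=0$ for every $\kappa>0$.*

*(c) Under (C4), there is $c>0$, not depending on $\kappa$, such that $\varrho=0$ when $\mathcal V$ is replaced by any compact convex subset of diameter less than $c\kappa$.*

*(d) Assume (C4), $d\ge2$, and that $\mathcal V$ has nonempty interior. Suppose that for no $u\in[0,1]$ is $\lambda(u,\cdot)$ constant on a nonempty relatively open piece of a hyperplane inside $\mathcal V$. Then*

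$$
\lim_{\kappa\downarrow0}\varrho^2=\min_a\max_{y\in\mathcal V}|y-a|^2 ,
$$

*which is the worst-case error of the best guess made without data.*

Part (a) covers the Cox, proportional odds and probit models, the three transformation models simulated by Sit et al. (2019).

Part (b), with $u_1=0$ and $u_2=1$, covers the model of Yang & Prentice (2005),

$$
\lambda(u,y)=\{e^{-y_1}e^{-u}+e^{-y_2}(1-e^{-u})\}^{-1}.
$$

This model has separate short-term and long-term effects, and its survival curves may cross. Theorems 1(b) and 3(a) apply to it for every $\kappa>0$.

Parts (c) and (d) both apply to the Gompertz–Makeham hazard

$$
\lambda(u,y)=e^{y_1}+e^{y_2+u},
$$

which is identifiable and strictly convex in $y$. On a small fixed disc $\mathcal V$, this model is as easy as linear regression when censoring is light. As $\kappa\downarrow0$, the limiting worst-case error of efficient SQ algorithms in the range (2.6) approaches that of ignoring the data. Exhaustive search remains consistent for every $\kappa>0$.

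## 4 Discussion

The hidden variance separates the general transformation models that pseudo values can handle with $O(s\log p)$ subjects from those that no efficient SQ algorithm can. With a known baseline, it also gives the exact limiting error in the second case. The criterion involves a single observation and does not depend on $p$.

The results have several limits. The lower bound concerns SQ algorithms and is not a theorem about every polynomial-time algorithm. It is a worst-case statement, proved with non-Gaussian designs that depend on $\beta$. The constants in Theorem 1 come from a compactness argument and may be large, and we report no numerical experiments. Theorem 3 requires (C4), and the accelerated failure time model with an unknown error law is not covered. Finally, when $\varrho>0$ and the baseline is unknown, we have the lower bound $\varrho^2$ but not the exact error.

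## Supplementary Materials

### S1 Proof of Lemma 1

Let $\mathcal U$ be the linear space of functions $f:\mathbb R\times\{0,1\}\to\mathbb R^d$ with three properties:

- $f$ is continuous and piecewise linear in $u$, with finitely many pieces;
- $f$ is constant in $u$ for $u\le0$;
- $f$ takes a single value on $[1,\infty)\times\{0,1\}$.

By (C2), $P_{y,v}f$ is continuous on the compact set $\Omega=\mathcal V\times[0,1]$. The point $X=(1,1)$ has probability zero. Hence $E_\pi(Y\mid X)=a$ if and only if

$$
\int(y-a)^\top P_{y,v}f\;d\pi(y,v)=0\quad\text{for all }f\in\mathcal U.\tag{S.1}
$$

The silent priors thus form a weakly compact set, which contains the point masses. So the maximum in (2.3) is attained.

Fix $a$. In $C(\Omega)$ consider the subspace and the open convex set

$$
\mathcal L=\{(y-a)^\top P_{y,v}f:f\in\mathcal U\},\qquad
\mathcal O=\{F:F>|y-a|^2-\varrho^2-\epsilon\text{ on }\Omega\}.
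$$

Suppose that they are disjoint. By the Hahn–Banach and Riesz theorems, some nonzero signed measure $\pi$ vanishes on $\mathcal L$ and is positive on $\mathcal O$. Since $\mathcal O$ is stable under adding nonnegative functions, $\pi$ is nonnegative, and we normalize it to a probability measure.

By (S.1), $\pi$ is silent with mean $a$. But $|y-a|^2-\varrho^2$ belongs to $\mathcal O$, so $E_\pi|Y-a|^2>\varrho^2$. This contradicts (2.3).

Hence some $f_a\in\mathcal U$ satisfies (2.4) strictly on $\Omega$. By compactness, the same function works for all $a'$ near $a$. Cover $\{|a|\le B\}$ by finitely many such balls, and let $U(\cdot,a)$ be the function attached to the first ball containing $a$. For $|a|>B$ put $U=-2a$; then

$$
(y-a)^\top U-|y-a|^2=|a|^2-|y|^2\ge0 .
$$

Only finitely many elements of $\mathcal U$ are used, which gives the remaining assertions. ∎

### S2 Proof of Theorem 1

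The first lemma is a variant of standard lasso bounds (Bickel et al. 2009). What matters is the coefficient 1 in front of the bias $\|f\|_2$.

**Lemma 2.** *Assume (C3), and fix $M_0\ge1$ and $\delta\in(0,1)$. Let $0<r\le M_0$ and*

$$
\hat Y=\beta^\top Z+f(Z)+e,\qquad E(e\mid Z)=0,\quad|e|\le M_0,\quad\big\||f|\big\|_{\psi_2}\le M_0r .
$$

*There are $c$ and $M$ such that, if $\omega=cr/\sqrt s$ and $N\ge Ms\log p/r^2$, then with probability at least $1-p^{-3}$,*

$$
\|b^+-\beta\|\le\|f\|_2+\delta r .
$$

*Proof.* The lasso separates over the columns of $b$. By Minkowski's inequality it suffices to treat $d=1$, adjusting $\delta$ and the constants. Put $\gamma=\delta/(M_0+10)$ and $\omega=\gamma r/\sqrt{sK}$. Let $\|\cdot\|_N$ denote the empirical $L_2$ norm, with $\|h\|_N=\|h^\top Z\|_N$.

For large $M$, the Hoeffding and Bernstein inequalities give

$$
\Big\|N^{-1}\sum_ie_iZ_i\Big\|_\infty\le\omega/2,\qquad\|f\|_N\le\|f\|_2+\gamma r,
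$$

outside an event of probability at most $p^{-3}/2$.

Let $h=b^+-\beta$ and let $J$ be the support of $\beta$. Multiplying the optimality condition for $b^+$ by $h$ gives

$$
\|h\|_N^2\le\|f\|_N\|h\|_N+\tfrac\omega2\|h\|_1+\omega(\|\beta\|_1-\|b^+\|_1).
$$

Now $\|\beta\|_1-\|b^+\|_1\le2\|h_J\|_1-\|h\|_1$ and $\|h_J\|_1\le\sqrt{sK}\,\|h\|$. Therefore

$$
\|h\|_N^2+\tfrac\omega2\|h\|_1\le\|f\|_N\|h\|_N+2\gamma r\|h\|.\tag{S.2}
$$

We may assume $\|h\|\ge\gamma r$. Then (S.2) gives $\omega\|h\|_1/2\le\|f\|_N^2/4+2\gamma r\|h\|$. Hence $h$ lies in the cone $\|h\|_1\le M_1\sqrt s\,\|h\|$, where $M_1$ depends only on $M_0$, $\delta$ and $K$.

We use the deviation inequality of Liaw et al. (2017). If $W_1,\dots,W_N$ are independent and isotropic with sub-Gaussian norm at most $K$, and $\mathcal T$ is a set of unit vectors with Gaussian width $w(\mathcal T)$, then with probability at least $1-2e^{-x^2}$,

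$$
\sup_{\theta\in\mathcal T}\Big|\Big\{N^{-1}\sum_i(\theta^\top W_i)^2\Big\}^{1/2}-1\Big|\le M_2K^2\,\frac{w(\mathcal T)+x}{\sqrt N},
$$

where $M_2$ is absolute. Apply this to $W=\Sigma^{-1/2}Z$ and the unit vectors in the image of the cone under $\Sigma^{1/2}$. Their width is $O\{(s\log p)^{1/2}\}$. For large $M$ we obtain $\|h\|\le(1+\gamma)\|h\|_N$ on the whole cone, except with probability $p^{-3}/2$.

Then (S.2) gives $\|h\|_N\le\|f\|_2+5\gamma r$. Since $\|f\|_2\le M_0r$, we conclude that $\|h\|\le\|f\|_2+\gamma(M_0+10)r$. ∎

The next lemma allows an inexact baseline, which is needed for Theorem 3.

**Lemma 3.** *Assume (C1) to (C3). Let $\hat A$ be a fixed function and let $\epsilon\in(0,1)$. In each case below there are $\zeta>0$, $M$ and a fixed number of rounds for which the conclusion holds with probability at least $1-Mp^{-3}$.*

*(a) Suppose $\|\hat A-A\|_\infty\le\zeta$ and $N\ge Ms\log p$. Rounds with $U$, started at zero, reach $\|b-\beta\|^2\le\varrho^2+\epsilon$.*

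*(b) Under (C4), there is $r_0\in(0,1]$, not depending on $\epsilon$, with the following property. Suppose $r\le r_0$, $\|\hat A-A\|_\infty\le\zeta r$ and $N\ge Ms\log p/r^2$. Rounds with $U_0$, started within distance $r$ of $\beta$, reach $\|b-\beta\|\le\epsilon r$.*

*Proof.* In each round, condition on the earlier batches. Write $a=b^\top Z$, $h=Y-a$ and $f=E(\hat Y\mid Z)-Y$.

(a) Take $U$ from Lemma 1 with $\epsilon/4$ in place of $\epsilon$, and put $\bar U=E\{U(X,a)\mid Z\}$. Suppose inductively that $x=\|b-\beta\|^2\le B^2+1$. Then $\|\bar U\|_2^2\le M_3=(L+4B+2)^2$. With $\eta=\epsilon/(2M_3)$, inequality (2.4) gives

$$
\|h-\eta\bar U\|_2^2\le x-2\eta(x-\varrho^2-\epsilon/4)+\eta^2M_3=(1-2\eta)x+2\eta(\varrho^2+\epsilon/2).
$$

The Lipschitz property of $U$ gives $|f+h-\eta\bar U|\le\eta L\zeta$. The noise in $\hat Y$ is bounded by $2\eta L$, and $|f|$ has bounded sub-Gaussian norm. Lemma 2 with $r=1$ and sufficiently small $\delta$ and $\zeta$ now yields

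$$
x^+\le(1-2\eta)x+2\eta(\varrho^2+3\epsilon/4).
$$

Since $\varrho\le B$, the induction continues. After a fixed number of rounds, $x\le\varrho^2+\epsilon$.

(b) Let $G(t)=\Pr\{A(C)\ge t\mid Z\}$, which is at least $\kappa$ on $[0,1]$. Then

$$
\bar U_0=E\{U_0(X,a)\mid Z\}=\int_0^1w(t,a)\,G(t)\,S(t,Y)\{\lambda(t,Y)-\lambda(t,a)\}\,dt .
$$

Both $h^\top\nabla\lambda(t,a)$ and $\lambda(t,Y)-\lambda(t,a)$ are $O(|h|)$, and both equal $h^\top\nabla\lambda(t,Y)+O(|h|^2)$. By (C4) and compactness,

$$
h^\top\bar U_0\ge c\kappa|h|^2-M|h|^3,\qquad|\bar U_0|\le M|h| ,\tag{S.3}
$$

with $c$ and $M$ free of $\kappa$.

By (C3), $E|h|^3\le M\|h\|_2^3$. Hence there are fixed $r_0$, $\eta$ and $\theta<1$ such that $\|h-\eta\bar U_0\|_2\le\theta\|h\|_2$ whenever $\|h\|_2\le r_0$.

The function $U_0$ is bounded and Lipschitz in time. Thus $|f+h-\eta\bar U_0|\le M\zeta r$, and $|f|$ has sub-Gaussian norm $O(r)$ as long as $\|b-\beta\|\le r$. For small $\delta$ and $\zeta$, Lemma 2 gives

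$$
\|b^+-\beta\|\le\theta\|b-\beta\|+(1-\theta)\epsilon r/2 .
$$

The error stays below $r$ and reaches $\epsilon r$ in a fixed number of rounds. ∎

*Proof of Theorem 1.* Part (a) is Lemma 3(a) with $\hat A=A$. For (b), first reach error $r_0$ by Lemma 3(a). Then apply Lemma 3(b) with $\epsilon=1/2$ and $r=2^{-j}r_0$ for $j=0,1,\dots$, until the sample is exhausted.

The $j$th application uses a constant multiple of $4^js\log p$ subjects. So there are $O(\log n)$ applications, and the final radius satisfies $r^2\le Ms\log p/n$. The total failure probability is $O(p^{-3}\log n)$, which is at most $1/p$ because $p\ge n\ge Ms\log p$. ∎

### S3 Proof of Theorem 2

**Part (a).** We combine the hidden-direction construction of Diakonikolas et al. (2017), the polynomial designs of Nisan & Wigderson (1994), and the counting argument of Szörényi (2009) and Feldman et al. (2017). Time is measured on the scale $A(t)=t/\tau$.

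*Step 1: the predictor.* Let $(Y^0,X)$ be generated by a silent prior attaining (2.3), with mean $a$. Write $Y^0=a+\Gamma\xi^0$, where $\Gamma$ has full column rank $k\le d$ and $\xi^0\in\mathbb R^k$ has identity covariance. Then $\xi^0$ is bounded and $E(\xi^0\mid X)=0$.

The origin is interior to the convex hull of the support of $\xi^0$. Let $\xi'$ be independent and uniform on a ball centred at the origin inside that hull. Put

$$
\xi=(1-n^{-2})\xi^0+n^{-2}\xi',\qquad Y=a+\Gamma\xi .
$$

Then $Y\in\mathcal V$, $|Y-Y^0|\le Mn^{-2}$ and $E(\xi\mid X)=0$.

*Step 2: the designs.* Let $m=\lfloor(s-1)/k\rfloor$ and $m_0=\lfloor c_1s/\sqrt n\rfloor$, where $c_1$ is a small constant. Note that $m_0\to\infty$. By Bertrand's postulate, for large $n$ there is a prime $\ell$ with

$$
p/(3s)\le\ell\le(p-1)/(km).
$$

For large $n$ we also have $\ell\ge p^{1/2}>m\ge 2m_0$.

Label $km\ell$ coordinates of $\mathbb R^{p-1}$ by triples $(j,i,x)$ with $j\le k$, $i\le m$ and $x\in\mathbb F_\ell$. For each polynomial $\varphi$ over $\mathbb F_\ell$ of degree at most $m_0$, define a $(p-1)\times k$ matrix $O_\varphi$. Its $j$th column equals $m^{-1/2}$ at the coordinates $\{j,i,\varphi(i)\}$, $i\le m$, and is zero elsewhere.

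There are at least $p^{m_0/2}$ such polynomials. Each $O_\varphi$ has orthonormal columns. Distinct polynomials agree at no more than $m_0$ points, so

$$
O_\varphi^\top O_{\varphi'}=\gamma I_k\quad\text{for some }0\le\gamma\le m_0/m .
$$

With an independent standard normal vector $W_0$, set

$$
W=O_\varphi\xi+(I-O_\varphi O_\varphi^\top)W_0,\qquad Z=(1,W^\top)^\top,\qquad\beta^\top=(a,\ \Gamma O_\varphi^\top).
$$

Then $\beta^\top Z=Y$, and (C3) holds with a constant $K_0$ depending only on the prior.

Let $Q_\varphi$ be the law of $(X,Z)$. Let $P_\varphi$ be the law obtained when the life-time is drawn from $S(\cdot,Y)$ instead of $S(\cdot,Y^0)$, with the same censoring time. The law $P_\varphi$ satisfies (2.1) and (C1). By (C2), it is within $Mn^{-2}$ of $Q_\varphi$ in total variation.

*Step 3: correlations.* Under a reference law $Q_0$, let $X$ keep its marginal law and let $W$ be standard normal and independent of $X$. Then

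$$
L_\varphi=dQ_\varphi/dQ_0=\phi_X(O_\varphi^\top W),
$$

where $\phi_X$ is the conditional density of $\xi$ given $X$ relative to $N(0,I_k)$. The smoothing in Step 1 gives $\phi_X\le Mn^{2k}$, so $E_0(L_\varphi-1)^2\le Mn^{2k}$.

The coefficients of $\phi_X$ in the orthonormal Hermite basis are $E\{H_\alpha(\xi)\mid X\}$. Those with $|\alpha|=1$ vanish, by silence. For $\varphi\ne\varphi'$ it follows that

$$
E_0(L_\varphi-1)(L_{\varphi'}-1)=\sum_{|\alpha|\ge2}\gamma^{|\alpha|}E\big[E\{H_\alpha(\xi)\mid X\}^2\big]
\le4\gamma^2E\sum_\alpha2^{-|\alpha|}H_\alpha(\xi)^2\le M\gamma^2 .\tag{S.4}
$$

The last step uses the boundedness of $\xi$ and Mehler's formula, $\sum_\alpha2^{-|\alpha|}H_\alpha(x)^2=(4/3)^{k/2}e^{|x|^2/3}$.

*Step 4: queries.* Fix a query $q$ and let $q_0=E_0q$. Suppose that the correlations in (S.4) are at most $\vartheta^2/2$. Let $\mathcal I$ be the set of $\varphi$ with $Q_\varphi q-q_0>\vartheta\sqrt{q_0}$. Apply the Cauchy–Schwarz inequality to $E_0\{q\sum_{\varphi\in\mathcal I}(L_\varphi-1)\}$, using $E_0q^2\le q_0$. This gives

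$$
|\mathcal I|^2\vartheta^2\le|\mathcal I|Mn^{2k}+|\mathcal I|^2\vartheta^2/2 .
$$

Negative deviations are treated in the same way. Hence

$$
|Q_\varphi q-q_0|\le\vartheta\sqrt{q_0}\quad\text{for all but }Mn^{2k}/\vartheta^2\text{ polynomials}.\tag{S.5}
$$

For small $c_1$ we may take $\vartheta=1/(8\sqrt n)$. Outside the exceptional set, and for large $n$,

$$
|P_\varphi q-q_0|\le\tfrac18(q_0/n)^{1/2}+\tfrac1{8n}.
$$

We claim that $q_0$ is then a valid answer under $P_\varphi$. Replacing $q$ by $1-q$ at the outset, we may assume $q_0\le1/2$. If $q_0\le1/n$, the difference is at most $1/(4n)$. Otherwise it is at most $(q_0/n)^{1/2}/4$. In that case $P_\varphi q\in[3q_0/4,3/4]$, so the tolerance is at least $(q_0/n)^{1/2}/4$. This proves the claim.

Let the oracle answer $E_0q$ whenever that is valid. Fix the internal randomness of the algorithm, and consider the run in which every answer is $E_0q$. With at most $p^{m_0/4}$ queries, this is the actual run for all but a fraction $Mn^{2k+1}p^{-m_0/4}=o(1)$ of the polynomials. Its output does not depend on $\varphi$.

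*Step 5: the output.* Repeat Steps 3 and 4 with $Y^0$ in place of $X$. The first-order terms no longer vanish, so the bound in (S.4) becomes $M\gamma\le Mn^{-1/2}$. We may therefore use (S.5) with $\vartheta=n^{-1/8}$.

Thus, for all but a vanishing fraction of the $\varphi$, a fixed bounded function of $(Y^0,Z)$ has the same expectation, up to $o(1)$, as under a law that makes $Z$ independent of $Y^0$.

For (i), project $\hat y$ onto $\mathcal V$, which cannot increase its error, and take the function $|\hat y(Z)-Y^0|^2$. Under independence its expectation is at least $\varrho^2$.

For (iii), identifiability and continuity give a $u\le1$ for which $S(u,Y^0)$ is not constant. Take the function $|\hat S(u\mid Z)-S(u,Y^0)|$. Under independence its expectation is at least $\min_xE|x-S(u,Y^0)|>0$. In both cases, replacing $Y^0$ by $Y$ changes the expectation by $O(n^{-2})$.

For (ii), each non-constant covariate is relevant for at most a fraction $1/\ell$ of the polynomials, and $n/\ell\le3n/s^2\to0$.

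Averaging over the internal randomness yields a single $\varphi$ for which the conclusions hold with probability tending to one.

**Part (b).** Take $U$ from Lemma 1 and a constant $H\ge3B$. For $|a|>H$, replace $U$ by $-2Ha/|a|$, and call the resulting bounded function $U^H$. For such $a$,

$$
(y-a)^\top U^H\ge2H(|a|-B)\ge H|y-a| .
$$

Let $\phi(h)=|h|^2$ for $|h|\le H/2$, and $\phi(h)=H|h|-H^2/4$ otherwise. This function is convex, and

$$
|h|^2-4|h|^4/H^2\le\phi(h)\le\min(|h|^2,H|h|).
$$

Hence $F(b)=E\{Z\,U^H(X,b^\top Z)^\top\}$ satisfies

$$
\langle F(b),\beta-b\rangle\ge E\phi(Y-b^\top Z)-\varrho^2-\epsilon .
$$

After truncating $Z_j$ at $M(\log n)^{1/2}$, one query gives each entry of $F(b)$ with error at most $M(\log n/n)^{1/2}$. Call the estimate $\hat F(b)$. The ball $\mathcal B=\{\|b\|_1\le B\sqrt{dsK}\}$ contains $\beta$. On this ball, $\langle\hat F(b)-F(b),\beta-b\rangle=o(1)$ uniformly.

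Starting from zero, let $b_{i+1}$ be the Euclidean projection of $b_i+p^{-2}\hat F(b_i)$ onto $\mathcal B$. As in Zinkevich (2003),

$$
|b_{i+1}-\beta|^2\le|b_i-\beta|^2-2p^{-2}\langle\hat F(b_i),\beta-b_i\rangle+Mp^{-3}.
$$

Sum over $p^3$ steps, and let $\hat\beta$ be the average iterate. Convexity gives

$$
E\phi(Y-\hat\beta^\top Z)\le\varrho^2+\epsilon+o(1).
$$

Suppose that $\|\hat\beta-\beta\|^2>\varrho^2+2\epsilon$. Shrink $\hat\beta-\beta$ until equality holds, which cannot increase $E\phi$. The fourth-moment bound from (C3) then gives $E\phi\ge\varrho^2+2\epsilon-M/H^2$. This is a contradiction for large $H$ and $n$. Finally, replace $\epsilon$ by $\epsilon/2$.

**Part (c).** Let $\Pi$ be the projection onto $\mathcal V$. For $X=(u,\Delta)$, put

$$
l(X,a)=-\Delta\log\lambda(u,\Pi a)+\int_0^u\lambda(t,\Pi a)\,dt+|a-\Pi a| .
$$

This is uniformly Lipschitz in $a$. Let $\hat\beta$ minimize the sample average of $l(X,b^\top Z)$ over $\mathcal B$.

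The contraction inequality of Maurer (2016) states that, for $L$-Lipschitz functions $l_i$ and independent random signs,

$$
E\sup_b\sum_i\varepsilon_il_i(b^\top Z_i)\le\sqrt2L\,E\sup_b\sum_{i,j}\varepsilon_{ij}(b^\top Z_i)_j .
$$

Together with symmetrization, it bounds the expected excess risk of $\hat\beta$ by $M(s\log p/n)^{1/2}=o(1)$.

Given $Z$, the excess risk at $a$ is a Kullback–Leibler divergence plus $|a-\Pi a|$. It is therefore at least

$$
c\int_0^1\{\lambda(t,Y)-\lambda(t,\Pi a)\}^2dt+|a-\Pi a| .
$$

By identifiability and compactness, this is bounded away from zero on $|a-Y|\ge\epsilon$. So, with $h=(\hat\beta-\beta)^\top Z$ for a new subject, $\Pr(|h|\ge\epsilon\mid\hat\beta)\to0$ in probability.

By (C3) and the Paley–Zygmund inequality, $\Pr(|h|\ge\|\hat\beta-\beta\|/2\mid\hat\beta)\ge c$. Hence $\|\hat\beta-\beta\|<2\epsilon$ with probability tending to one. ∎

### S4 Proof of Theorem 3

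*Population bounds.* By (C1) and (C4), $c\le E\{R(t)\mid Z\}\le1$ for $t\le\tau$. Hence $c\le\mu_b\le M$, the function $\mu_b$ is Lipschitz in $u$, and $|\mu_b-\mu_\beta|\le M\|b-\beta\|$.

Since $\nu$ is continuous, Picard iteration gives a unique, continuous and bounded $A_b$. Since $d\nu=\mu_\beta(t,A)\,dA$, we have $A_\beta=A$. Gronwall's inequality gives $\|A_b-A\|_\infty\le M\|b-\beta\|$. Consequently,

$$
\Big|\frac{dA}{dA_b}-1\Big|=\Big|\frac{\mu_b(t,A_b)}{\mu_\beta(t,A)}-1\Big|\le M\min(\|b-\beta\|,1),\qquad D(b)\le M\|b-\beta\| .\tag{S.6}
$$

If $\|b-\beta\|\le r$, it follows that $A=A_b+r\chi(A_b)$, where $\chi(0)=0$ and $\chi$ is $M$-Lipschitz. We may extend $\chi$ to a fixed bounded interval containing the ranges of $A_b$ and $\hat A_b$. This class of functions is compact in the supremum norm and does not depend on $r$. It therefore has a finite net at every fixed resolution.

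*Sample bounds.* Fix any $b$, and put $\varepsilon_N=(\log p/N)^{1/2}$. With probability at least $1-p^{-3}$,

$$
\sup_{t\le\tau,\,u\le M}|\hat\mu_b-\mu_b|+\sup_{t\le\tau}\Big|\int_0^t\frac{d(\hat\nu-\nu)(x)}{\mu_b\{x,A_b(x)\}}\Big|\le M\varepsilon_N .
$$

Indeed, for fixed $u$ both terms involve averages over bounded families that are monotone in $t$. Each such family is covered by $O(N)$ brackets of $L_1$ size $1/N$. Take a grid of $N$ values of $u$, and apply Hoeffding's inequality with a union bound, using $N\le p$.

On this event,

$$
|\hat A_b-A_b|(t)\le M\varepsilon_N+M\int_{(0,t]}|\hat A_b-A_b|(x-)\,d\hat\nu(x).
$$

Since $\hat\nu(\tau)\le1$, Gronwall's inequality gives

$$
\|\hat A_b-A_b\|_\infty+\|\hat g_b-g_b\|_\infty\le M\varepsilon_N .\tag{S.7}
$$

*Validation.* For a fixed bounded $g$,

$$
E\psi(g)=E\int R\,(g^2-2gg_\beta)\,d\nu .
$$

Hence $\psi(g)-\psi(g_\beta)$ has mean $\|g-g_\beta\|_*^2$. It is bounded, and its second moment is at most $M\|g-g_\beta\|_*^2$.

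By Bernstein's inequality, its average over $N$ pairs is within $\|g-g_\beta\|_*^2/2+M\varepsilon_N^2$ of its mean, except with probability $p^{-3}$. Apply this and (S.7) to each candidate. The selected coefficient $b'$ then satisfies

$$
D(b')\le M\Big\{\min_\chi D(b_\chi)+\varepsilon_N\Big\}.\tag{S.8}
$$

Here $M$ does not depend on the net, whose size affects only the failure probability.

*One cycle.* Fix $\epsilon'\in(0,1)$ and suppose $\|b-\beta\|\le r$. In the first cycle $b=0$ and $r=B$; in later cycles $r\le r_0$. Choose the net fine enough, and let $N$ be a large enough multiple of $s\log p/r^2$.

By (S.7), some candidate baseline then meets the tolerance of Lemma 3. Since $\varrho=0$, part (a) of that lemma in the first cycle, or part (b) in later cycles, gives $\|b_\chi-\beta\|\le\epsilon'r$ for this candidate. By (S.6) and (S.8),

$$
D(b')\le M_4\,\epsilon'r,\tag{S.9}
$$

where $M_4$ does not depend on $\epsilon'$. The cycle uses $O(s\log p/r^2)$ subjects and a bounded number of lasso fits. It fails with probability $O(p^{-3})$.

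*Conclusion.* For (a), put

$$
\hat S(t\mid z)=\exp\Big\{-\int_0^{\hat A_{b'}(t)}\lambda(u,b'^\top z)\,du\Big\}.
$$

The model $(b',A_{b'})$ has cumulative hazard $\int_0^tg_{b'}\,d\nu$. So the error in (a) is at most $M\{D(b')+\varepsilon_N\}$, which is below $\epsilon$ for small $\epsilon'$ and large $N/\log p$.

For (b), use (C5) with (S.9). Choose $\epsilon'$ so that the first cycle reaches $\|b'-\beta\|\le r_0/2$ and each later cycle reaches $\|b'-\beta\|\le r/2$. The count of subjects and of failure probabilities is then the same as in Theorem 1(b). ∎

*Verification of (C5) in Remark 2.* Let $d=1$ and $EZ=0$. Suppose that, for all $u$ in some interval $[0,u_1]$, the extension $\lambda(u,\cdot)$ is monotone on $\mathbb R$ and has nonzero derivative on $\mathcal V$. The Cox and proportional odds hazards have such extensions.

Put $h=(b-\beta)^\top Z$, $x=\min(\|h\|_2,1)$ and $F_u=\log\lambda(u,Y+h)-\log\lambda(u,Y)$. The product $hF_u$ has constant sign, and $|hF_u|\ge c|h|\min(|h|,1)$. By the Paley–Zygmund inequality, $|E(hF_u)|\ge c\|h\|_2\,x$. Since $Eh=0$, the standard deviation of $F_u$ is at least $cx$.

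By (S.6), $\log(g_b/g_\beta)$ differs from $F_{A(t)}$ by a function of $t$ alone plus a term bounded by $MxA(t)$. Its standard deviation is therefore at least $cx/2$ whenever $A(t)$ is below a small constant. Integrating over these $t$ gives $D(b)\ge cx$. ∎

### S5 Proof of Theorem 4

In (a) to (c), let $\pi$ be silent with mean $a$. We show that $Y=a$ almost surely.

(a) For $X=(u,\Delta)$ put $f(X)=(1-\Delta)/S(u,a)-1$. Then

$$
P_{y,v}f=\kappa\Big\{\frac{S(1,y)}{S(1,a)}-1\Big\}+(1-\kappa)\Big\{\frac{S(v,y)}{S(v,a)}-1\Big\}.
$$

So $(y-a)P_{y,v}f$ has constant sign and vanishes only at $y=a$. By silence, its $\pi$-integral is zero.

(b) Put $G_v(u)=\kappa+(1-\kappa)I(v\ge u)$. Apply silence to the at-risk indicator at time $u$ and to the density of observed failures. Combining the two identities gives, for almost every $u\in[0,1]$,

$$
\int(y-a)\,G_v(u)\,S(u,y)\{\lambda(u,y)-\lambda(u,a)\}\,d\pi=0 .
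$$

Let $u$ tend to $u_j$ from one side through such values. The identity persists, with $G_v(u)$ replaced by a one-sided limit that is at least $\kappa$.

If $Y_i=a_i$ almost surely for all $i<j$, the $j$th coordinate of the integrand has constant sign and vanishes only when $y_j=a_j$. Induction on $j$ completes the proof.

(c) By silence and (S.3),

$$
0=E\{(Y-a)^\top U_0(X,a)\}\ge E\{|Y-a|^2(c\kappa-M|Y-a|)\}.
$$

If the diameter is less than $c\kappa/M$, this forces $Y=a$.

(d) The displayed limit is an upper bound for the variance of any law on $\mathcal V$. By the minimax theorem it is the supremum of these variances. The supremum is unchanged if we keep only laws with full support. It therefore suffices to show that each such law $\sigma$ is the $Y$-marginal of a silent prior for all small $\kappa$.

The mean $a$ of $\sigma$ is interior to $\mathcal V$. Define

$$
f_u(y)=\big(y-a,\ (y-a)\{\lambda(u,y)-\lambda(u,a)\}\big)\in\mathbb R^{2d}.
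$$

For every $\theta=(\theta_1,\theta_2)\ne0$, the function $\theta^\top f_u$ is positive somewhere on $\mathcal V$. Otherwise its first-order behaviour at $a$ would force $\theta_1=0$. Then $\lambda(u,\cdot)-\lambda(u,a)$ would have opposite weak signs on the two sides of the hyperplane $\theta_2^\top(y-a)=0$. It would vanish on that hyperplane, contrary to the assumption.

It follows that $\theta\mapsto\int\exp(\theta^\top f_u)\,d\sigma$ is coercive and has a positive definite Hessian. By the implicit function theorem, its minimizer $\theta(u)$ is continuously differentiable on $[0,1]$. The function $r(u,y)=\exp\{\theta(u)^\top f_u(y)\}$ satisfies $\int f_u\,r\,d\sigma=0$, that is,

$$
\int(y-a)\,r(u,y)\,d\sigma=0,\qquad\int(y-a)\,\lambda(u,y)\,r(u,y)\,d\sigma=0.\tag{S.10}
$$

For a large constant $H$, the function

$$
G(u\mid y)=e^{-H(1+u)}\,r(u,y)/S(u,y)
$$

is at most 1 and decreases in $u$, for every $y\in\mathcal V$. Draw $Y$ from $\sigma$. Draw a censoring time in $[0,1]$ with $\Pr(C\ge u\mid Y)=G(u\mid Y)$ for $0<u\le1$. This defines a prior of the form in Section 2.1 for every $\kappa\le\min_yG(1\mid y)$, and that minimum is positive.

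Given $Y$, the probability of being at risk at time $u>0$ is $e^{-H(1+u)}r(u,Y)$. By (S.10), $Y-a$ is orthogonal to the indicator of being at risk at $u$ and to the indicator of an observed failure by $u$, for every $u\in(0,1]$. It also has mean zero. These integrals determine a signed measure on the sample space of $X$, so $E(Y\mid X)=a$. ∎
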